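\documentclass{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\obar}[1]{\overline{#1}}

\title{A Short Proof of the Precision Bound for\\
Nonnegative Weighted Model Counting\\ on Decision-DNNF Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The weighted model count of a decision-DNNF formula can be computed with
additions and multiplications. Bryant showed that floating-point arithmetic
does this accurately when the weights are nonnegative. For $n$ variables and a
$p$-bit fraction with $\log_2 n \leq p/2-1$, the relative error is at most
$4n\,2^{-p}$, or $7n\,2^{-p}$ when the weights are rescaled. This assumes that
each input is rounded only once and that there is no underflow or overflow.

This paper gives a shorter proof, with the same assumptions and constants.
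When the computation is multiplied out, each term has passed through at most
$3n-2$ roundings, or $5n-2$ with rescaling. One geometric series then yields
both bounds. The argument also shows that the condition on $p$ can be relaxed
to $2^p \geq 10n-6$.
\end{abstract}

\section{Introduction}

In weighted model counting, each literal of a Boolean formula has a weight, and
the task is to find the total weight of the satisfying assignments. Many
counters first compile the formula into decision-DNNF~\cite{huang}, and then
evaluate the result as an arithmetic expression. The compiled formula can be
exponentially large in the number of variables, and a floating-point
evaluation may round at every one of its nodes.

Bryant~\cite[Theorem~1]{bryant} proved that, for nonnegative weights and
sufficiently long fractions, the relative error nevertheless grows only
linearly with the number of variables. His proof carries an error bound upward
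through the formula. It derives one propagation rule for sums and another for
products, treating zero arguments separately in each. The product rule has a
side condition that controls a second-order term. A three-case induction
applies these rules and verifies the side condition at every conjunction. A
second induction handles the factors introduced by rescaling, and the two
bounds are then combined.

We prove the same theorem without bounding the error of any intermediate
result. The distributive law writes the computed count exactly as a sum of
terms, each described by a small tree and carrying one rounding factor per
node. We count the nodes, and we estimate a product of rounding factors once.
Rescaling just adds nodes to the trees, and zero weights need no separate
treatment.

The tools come from earlier work. Collecting rounding errors as factors
$1+\eta$ and bounding their product is the classical method of
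Wilkinson~\cite{wilkinson}; see Higham~\cite[Chapter~3]{higham}. The expansion
into parse trees is standard for monotone circuits~\cite{jerrum}. Apart from
Bryant's paper, the closest work is that of Shah et al.~\cite{shah}, who bound
the floating-point error of a nonnegative arithmetic circuit by a factor
$(1\pm\eps)^K$, with $K$ computed recursively for the given circuit. They do
not bound $K$ by the number of variables. Cheng and
Pan~\cite[Supplemental Section~C]{cheng} likewise count rounding factors per
monomial, for a nonnegative dynamic program used in quantum decoding. Our
Lemma~\ref{lem:expand} is a form of this known principle, and we prove it in
full. What we add is the observation that a node count reduces Bryant's whole
theorem to it, with his constants and for all the values of $n$ and $p$ that he
allows.

Sections~\ref{sect:formulas} and~\ref{sect:numbers} give the definitions for
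formulas and for arithmetic. Section~\ref{sect:nonneg} contains the proof,
followed by its consequences and extensions. Section~\ref{sect:conclusions}
concludes.

\section{Formulas and Their Weighted Counts}
\label{sect:formulas}

We use the setting of~\cite{bryant}. A \emph{decision-DNNF} formula is built
from literals $x$ and $\obar{x}$ by binary conjunctions and disjunctions,
subject to two rules:
\begin{enumerate}
\item Conjunctions are \emph{decomposable}: their two arguments have no
variable in common.
\item Disjunctions are \emph{decisions}
$(x \land \phi_1) \lor (\obar{x} \land \phi_2)$.
\end{enumerate}
Subformulas may be shared. Let $\phi$ be such a formula, let $X$ be its set of
variables, and let $n = |X|$. Given a rational weight $w(\ell)$ for each literal
$\ell$, the \emph{weighted count} $w(\phi)$ is the sum, over the satisfying
assignments to $X$, of the product of the weights of the true literals.

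Given values $W(\ell)$ for the literals, we obtain $W(\phi)$ by reading $\land$
as multiplication and $\lor$ as addition. The count is computed in one of two
ways:
\begin{enumerate}
\item \emph{Without rescaling}, we set $W(\ell) = w(\ell)$ and return $W(\phi)$.
This equals $w(\phi)$ when $w(x)+w(\obar{x})=1$ for all $x$, because
conjunctions then combine independent events and disjunctions combine disjoint
ones. It also equals $w(\phi)$ when $\phi$ is \emph{smooth}, meaning that both
arguments of each disjunction have the same variables. In that case each
subformula evaluates to its count over its own variables.
\item \emph{With rescaling}, we divide the two weights of each variable by
their sum $s(x) = w(x)+w(\obar{x})$, assumed nonzero, to obtain $W(x)$ and
$W(\obar{x})$. These add up to one, and so
\begin{equation}
w(\phi) \;=\; W(\phi)\cdot \prod_{x \in X} s(x). \label{eqn:rescale}
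\end{equation}
The multiplications may be associated in any way, and factors equal to one may
be omitted.
\end{enumerate}
The proof uses $n$ only as an upper bound on the number of variables in $\phi$
and on the number of factors $s(x)$.

\section{Floating-Point Approximations}
\label{sect:numbers}

For a $p$-bit fraction, put $\eps = 2^{-p}$. We make the same assumptions about
the arithmetic as~\cite{bryant}:
\begin{enumerate}
\item There is no underflow or overflow, and rounding replaces a number $v$ by
$(1+\eta)\,v$ for some $\eta$ with $|\eta| \leq \eps$.
\item Each input $W(\ell)$ or $s(x)$ is determined exactly and rounded once.
\item Each addition or multiplication returns its exact result, rounded once.
\end{enumerate}
The \emph{approximation error} $\delta[\hat v, v]$ is $|\hat v - v|/|v|$ for
$v \neq 0$. For $v=0$, it is $0$ if $\hat v = 0$ and $1$ otherwise. Thus
$|\hat v - v| \leq t\,|v|$ with $t \geq 0$ always implies
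$\delta[\hat v, v] \leq t$. The \emph{decimal precision} is
\[
\Delta(\hat v, v) \;=\; \max(0,\, -\log_{10} \delta[\hat v, v]).
\]

\section{Precision with Nonnegative Weights}
\label{sect:nonneg}

We regard the whole computation, including any rescaling, as one
\emph{expression}: a tree with inputs at its leaves and binary sums and products
at its other nodes. A shared subformula is written out once for each use, which
changes neither the exact nor the computed value.

\subsection{Multiplying Out}

A \emph{parse tree} of an expression is obtained by starting at the root and
keeping both arguments of each product reached, but only one argument of each
sum reached. Parse trees describe the terms that appear when the expression is
multiplied out: a term of a sum is a term of one of its arguments, and a term
of a product combines one term from each argument.

\begin{lemma}
\label{lem:expand}
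Suppose that an expression has nonnegative inputs, that each of its parse trees
has at most $K$ nodes, and that $(K-1)\,\eps \leq 1/2$. Then its exact value $V$
and its computed value $\hat V$ satisfy
$|\hat V - V| \leq \frac43 K \eps\, V$.
\end{lemma}

To prove this, let $1+\eta_u$ be the rounding factor at node $u$, and let
$m_T \geq 0$ be the product of the exact inputs in parse tree $T$. By the
distributive law,
\begin{equation}
V = \sum_T m_T
\qquad\text{and}\qquad
\hat V = \sum_T m_T \prod_{u \in T} (1+\eta_u). \label{eqn:expand}
\end{equation}
For each $T$, expanding the product of at most $K$ factors gives
\[
\Bigl|\,\prod_{u \in T} (1+\eta_u) - 1\Bigr|
\;\leq\; \sum_{j=1}^{K} \binom{K}{j} \eps^j
\;\leq\; K\eps\,\Bigl(1 + \frac14 + \frac1{16} + \cdots\Bigr)
\;=\; \frac43 K\eps,
\]
since consecutive terms of the binomial sum have ratio
$(K-j)\,\eps/(j+1) \leq (K-1)\,\eps/2 \leq 1/4$. Multiplying by $m_T$ and
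summing over $T$ proves the lemma. \hfill$\square$

\subsection{Counting Nodes for a Decision-DNNF Formula}

\begin{theorem}[Bryant]
\label{thm:main}
Let $\phi$ be a decision-DNNF formula over $n$ variables with nonnegative literal
weights. Let $\hat w(\phi)$ be its weighted count as computed in the arithmetic of
Section~\ref{sect:numbers}, where $\log_2 n \leq p/2-1$. Then
\begin{equation}
\Delta(\hat w(\phi), w(\phi)) \;\geq\; p \log_{10} 2 - \log_{10} n - c,
\label{eqn:main}
\end{equation}
with $c = \log_{10} 4$ without rescaling and $c = \log_{10} 7$ with rescaling.
\end{theorem}

For the proof, consider a parse tree of $W(\phi)$. It branches only at
conjunctions, so by decomposability its leaves have distinct variables. It
therefore has at most $n$ leaves and at most $n-1$ conjunctions. Each of its
disjunctions is the parent of a conjunction, so there are at most $n-1$ of those
as well. Rescaling adds at most $n$ leaves and $n$ products. We can thus take
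\[
K = 3n-2 \;\text{ without rescaling}, \qquad K = 5n-2 \;\text{ with rescaling}.
\]
The hypothesis on $p$ says that $\eps \leq 1/(4n^2)$. In both cases, then,
\begin{equation}
(K-1)\,\eps \;\leq\; \frac{5n-3}{4n^2} \;\leq\; \frac12, \label{eqn:small}
\end{equation}
where the last step is the inequality $(n-1)(2n-3) \geq 0$, true for every
integer $n$. Lemma~\ref{lem:expand} bounds the approximation error by
$\frac43(3n-2)\,\eps < 4n\eps$ in the first case and by
$\frac43(5n-2)\,\eps < 7n\eps$ in the second. Taking logarithms
gives~(\ref{eqn:main}). \hfill$\square$

\subsection{Consequences}

The hypothesis on $p$ was used only in~(\ref{eqn:small}). The theorem therefore
remains true when $2^p \geq 4n^2$ is replaced by the weaker condition
$2^p \geq 10n-6$. This simplifies the choice of a number format. To guarantee
$D$ decimal digits, \cite{bryant} requires both $p \geq 2(1+\log_2 n)$ and
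\[
p \;\geq\; D \log_2 10 + \log_2 n + 2.9.
\]
For $D \geq 1$, the displayed requirement already gives $2^p \geq 70n$, and so the
other can be dropped.

The expansion also accounts for every higher-order term. The propagation rules
of~\cite[Sections~4.1 and~4.2]{bryant} omit one such term, the product of the new
rounding error with the inherited error. For example, the addition rule states
that two arguments with error at most $4\eps$ give a rounded sum with error at
most $5\eps$. Take $p \geq 4$ and computed arguments $1$ and $\eps+2\eps^2$, each
$1+4\eps$ times its exact value. Rounding their sum to nearest gives $1+2\eps$.
Its error slightly exceeds $5\eps$, since
\[
(1+4\eps)(1+2\eps) - (1+5\eps)(1+\eps+2\eps^2) \;=\; \eps^2(1-10\eps) \;>\; 0.
\]
The proof above does not use these rules, and it confirms that the omission
does not affect the theorem.

\subsection{Extending to Other Formulas}

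For other classes of formulas with nonnegative weights, only the node count has
to be redone.

Counters sometimes make a formula smooth by conjoining terms $x \lor \obar{x}$,
which are not decisions in the strict sense of Section~\ref{sect:formulas}.
Theorem~\ref{thm:main} holds for the resulting formulas too. Every argument of a
disjunction is still either a literal or has a literal that can be reached
through conjunctions alone. In a parse tree, charge each disjunction to such a
leaf. No leaf is charged twice, so there are at most $n$ disjunctions, and $K$
becomes $3n-1$ or $5n-1$. We still have $K-1 \leq 2n^2$, and
Lemma~\ref{lem:expand} gives the same constants, except when $n=1$ and $K=4$.
There the ratio in the geometric series is at most $3/8$, and the error is at
most $\frac85 \cdot 4\eps < 7\eps$.

More generally, suppose that conjunctions are decomposable and that no path in
the formula has more than $h$ consecutive disjunctions. A parse tree has at most
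$2n-1$ leaves and conjunctions together, each lying directly below a chain of at
most $h$ disjunctions. Lemma~\ref{lem:expand} then applies to $W(\phi)$ with
$K = (h+1)(2n-1)$, provided that $(K-1)\,\eps \leq 1/2$.

\section{Conclusions}
\label{sect:conclusions}

A decision-DNNF evaluation may perform exponentially many roundings, but each
term of the count meets only linearly many. With nonnegative weights, the
relative error of the count is no worse than that of its worst term. These two
facts and a geometric series prove Bryant's precision bound, both with and
without rescaling.

\end{document}
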